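# One Conjugate Factor Suffices: Minimal Alphabets and Optimal Size for Closed-Form Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lukashchuk et al. (2026) obtain universal approximation from five factor types and conjecture that a non-conjugate one is indispensable. We disprove this conjecture and determine the smallest universal alphabet. Under mean-field message passing, the normal factor alone is universal. The graph is a tree with finite constants, and inference reaches its unique stationary state from every initialization. Among all 32 sub-alphabets, the universal ones are exactly those containing the normal or the softdot factor, so the exponential link is neither necessary nor sufficient. With equality nodes added, normal factors approximate any arithmetic circuit at constant cost per gate. This gives graphs of size $O(\varepsilon^{-p/(2s)})$ for functions of smoothness $s$ in $p$ variables, and we prove a matching lower bound for all conjugate graphs. The same two letters are also universal under exact inference.

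## 1 Introduction

A neural network needs an activation function, because a composition of affine maps is affine. It is tempting to expect the same of a factor graph, with conjugate factors as the linear layers and a non-conjugate factor as the activation.

Lukashchuk et al. (2026) build a modeling language on this division. Four of its five letters are conjugate, and the fifth is an exponential link. They use the link to encode decision trees, which gives universal approximation in a limit of infinite precision. They leave the minimum alphabet size open and conjecture that a non-conjugate letter is required.

We ask: *how few letters, and how few factors, does universal approximation take?* Our starting point is that inference supplies a nonlinearity of its own. When a normal factor has an unknown precision, the update for that precision depends on the variances at its two ends. Those variances depend on the neighboring precisions. This interaction is enough to generate every polynomial.

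Our contributions are the following.

1. We show that one conjugate letter is universal, without equality nodes or infinite precisions (Section 3). The minimum alphabet size is therefore one.
2. We classify all universal sub-alphabets. Every other sub-alphabet obeys a Lipschitz bound that does not depend on the graph (Section 4).
3. We compile arithmetic circuits into normal and equality nodes (Section 5), and determine the optimal size of conjugate graphs up to a constant factor (Section 6). For Lipschitz targets, it is the square root of the number of leaves that a piecewise-constant, axis-aligned tree needs.

## 2 The Alphabet

### 2.1 What a graph computes

The five letters are the softdot, exponential link, gamma, normal and equality factors:

$$
\begin{aligned}
f_*&=\mathcal N(z\mid w\phi,\tau^{-1}), & f_{\exp}&=\delta(\gamma-e^z), & f_{\mathcal G}&=\mathcal G(\gamma\mid\alpha,\beta),\\
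f_{\mathcal N}&=\mathcal N(y\mid\mu,\tau^{-1}), & f_=&=\delta(z_1-z_2)\,\delta(z_1-z_3).
\end{aligned}
$$

A *graph* is a Forney-style factor graph over these letters that joins Gaussian ports to Gaussian ports and Gamma ports to Gamma ports. Every remaining port is free, clamped to a constant, or clamped to a coordinate $x_j$ of the input. As in the original language, an input may be clamped at several ports, and Gamma shapes are constants. We allow no preprocessing of $x$.

Edges are scalar, and one latent edge $y$ is the output. Each connected group of deterministic nodes is a tree with at most one clamp, so that its product of deltas is defined. The *size* of a graph is its number of nodes. A graph is *conjugate* if it has no exponential link.

We use the original runtime. Non-deterministic factors send the mean-field messages $\exp\mathbb E_q[\log f]$ of variational message passing (VMP; Winn and Bishop, 2005). Deterministic factors use belief propagation. A marginal is the product of the two messages on its edge, projected if necessary onto the Gaussian or Gamma family by minimizing $\mathrm{KL}(q\,\|\,\cdot)$. A *stationary state* is a collection of proper marginals that these updates leave unchanged.

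**Definition 1 (Approximation).** A graph *$\varepsilon$-approximates* $f:X\to\mathbb R$ if, for each $x\in X$, a stationary state exists and every stationary state satisfies $|\mathbb E_q[y]-f(x)|\le\varepsilon$. An alphabet is *universal* if its graphs $\varepsilon$-approximate every continuous $f$ for every $\varepsilon>0$.

We take $X=[1,2]^p$, so that inputs can be clamped at ports of either type. Theorems 1 and 3 and Corollary 1 hold on any compact subset of $\mathbb R^p$, with the same proofs.

### 2.2 Two words

Our constructions use two ways of joining distinct Gaussian variables $z_i,z_j$, either of which may be clamped. A *fixed link* is a normal factor with constant precision. An *adaptive link* is a pair of normal factors sharing a latent precision:

$$
\mathcal N(z_i\mid z_j,\tau^{-1})\;\mathcal N(a\mid c,\tau^{-1}),
$$

where $a\ne c$ are clamped. Its *offset* is $b=(a-c)^2$. The input enters only through offsets, by taking $a$ to be one of its coordinates. No equality node is needed, since $\tau$ occurs in exactly two factors.

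Write $q(z_i)=\mathcal N(m_i,v_i)$, with $v_i=0$ for clamped variables. Call $r_e=1/\mathbb E_q[\tau_e]$ the *resistance* of link $e$. On an adaptive link, $q(\tau_e)$ is Gamma with shape 2. The VMP updates are

$$
\frac1{v_i}=\sum_{e\ni i}\frac1{r_e},\qquad m_i=v_i\sum_{e=\{i,j\}}\frac{m_j}{r_e},\tag{1}
$$

$$
4r_e=b_e+(m_i-m_j)^2+v_i+v_j\qquad(e=\{i,j\}\text{ adaptive}).\tag{2}
$$

A *sweep* updates each latent variable once, in any fixed order.

**Lemma 1 (Convergence).** If a graph of links has at most one stationary state, then it has exactly one, and repeated sweeps converge to it from every initialization.

*Proof.* The means stay in an interval, of length $D$ say, containing the clamped and initial means. Take $C$ larger than all initial variances, all initial and fixed resistances, and all $(b_e+D^2)/2$. Then (1) and (2) preserve the bounds $v_i,r_e\le C$. Updated resistances are at least $b_e/4$, so the variances are bounded below too. The iterates thus lie in a compact set.

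Each update is continuous and is the unique minimizer, in its own block, of the free energy

$$
F=\sum_{e=\{i,j\}}\frac{(m_i-m_j)^2+v_i+v_j}{2r_e}+\sum_{e\text{ adaptive}}\Big(\frac{b_e}{2r_e}+2\log r_e\Big)-\frac12\sum_{i\text{ latent}}\log v_i .
$$

Hence $F$ converges along the iterates, and a sweep started at a limit point cannot lower it. Every limit point is therefore stationary. ∎

## 3 The Chain

Without equality nodes, links can only be placed in series. We first study a short series with equal means, and then assemble a model from many copies.

### 3.1 Segments

Put $r\parallel r'=rr'/(r+r')$, with $0\parallel0=0$. By (1), this is the variance of a variable between links of resistances $r$ and $r'$. The operation is 1-Lipschitz in the maximum norm and is at most $\min(r,r')$.

A *segment* consists of $k$ adaptive links in series, between two fixed links of resistance $\eta$. When the means coincide, (2) becomes

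$$
4r_i=b_i+r_{i-1}\parallel r_i+r_i\parallel r_{i+1}\quad(1\le i\le k),\qquad r_0=r_{k+1}=\eta.\tag{3}
$$

This is the fixed-point equation of a $\frac12$-contraction. It has a unique nonnegative solution, which is continuous in $b\in[0,\infty)^k$ and $\eta\ge0$.

Let $\rho_k(b)=\sum_{i=1}^k r_i$ at $\eta=0$, and let $\rho_0=0$. By the implicit function theorem, $\rho_k$ is smooth on $(0,\infty)^k$. If $b_i=0$, then $4r_i\le2r_i$, so $r_i=0$ and the segment splits:

$$
\rho_k(b)=\rho_{i-1}(b_1,\dots,b_{i-1})+\rho_{k-i}(b_{i+1},\dots,b_k).\tag{4}
$$

Each equation in (3) couples only neighbors. Nevertheless, the total resistance contains an interaction of all $k$ offsets.

**Lemma 2 (Full interaction).** For every $k\ge1$, the derivative $\partial_1\cdots\partial_k\rho_k$ is not identically zero on $(0,\infty)^k$.

*Proof.* We have $\rho_1=b_1/4$. Let $k\ge2$ and suppose that the derivative vanishes identically. By integration and continuity, the alternating sum of $\rho_k$ over the corners of $\prod_i[0,b_i]$ is zero.

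Use (4) to expand each corner as a sum over its maximal runs of nonzero coordinates. Fix a run $J$. If some index is neither in $J$ nor adjacent to it, toggling that index cancels the contributions of $J$ in pairs. Only four runs can survive, and we obtain

$$
\rho_k(b_1,\dots,b_k)-\rho_{k-1}(b_2,\dots,b_k)-\rho_{k-1}(b_1,\dots,b_{k-1})+\rho_{k-2}(b_2,\dots,b_{k-1})=0 .
$$

Let $g_k$ be the derivative of $\rho_k$ in its last argument. Differentiating in $b_k$ gives

$$
g_k(b_1,\dots,b_k)=g_{k-1}(b_2,\dots,b_k).\tag{5}
$$

Now fix $b_1,\dots,b_{k-1}>0$. Since $r_{k-1}\ge b_{k-1}/4>0$, the implicit function theorem also applies at $b_k=0$, so $\rho_k$ is smooth up to that face. Put $w=r_{k-1}\parallel r_k=r_k+O(r_k^2)$. The last equation, $4r_k=b_k+w$, shows that both $r_k$ and $w$ equal $b_k/3+O(b_k^2)$. The other equations describe a segment of length $k-1$ with last offset $b_{k-1}+w$. Therefore

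$$
\lim_{b_k\downarrow0}g_k(b_1,\dots,b_k)=\tfrac13\big(1+g_{k-1}(b_1,\dots,b_{k-1})\big).
$$

Send $b_k,b_{k-1},\dots,b_2$ to zero, in that order. Then $g_k$ tends to $c_k$, where $c_1=\frac14$ and $c_k=(1+c_{k-1})/3$. Equation (5) gives $c_k=c_{k-1}$. But $c_k=\frac12-\frac14\,3^{1-k}$ is strictly increasing. ∎

A *segment function* is a map

$$
x\mapsto\rho_k\big((x_{j_1}-a_1)^2,\dots,(x_{j_k}-a_k)^2\big)
$$

whose offsets are positive on $X$. The indices $j_i$ may repeat.

**Lemma 3 (Density).** Segment functions and constants span a dense subspace of $C(X)$.

*Proof.* Let $G(t)=\rho_k(t_1^2,\dots,t_k^2)$. By Lemma 2, there is a point $t\in(0,\infty)^k$ with $\kappa=\partial_1\cdots\partial_kG(t)\ne0$. For signs $\sigma\in\{\pm1\}^k$ and large $\ell$,

$$
S_\sigma(x)=\ell^2\,G\big(t_1+\sigma_1x_{j_1}/\ell,\dots,t_k+\sigma_kx_{j_k}/\ell\big)
$$

is a segment function. Indeed, $\rho_k$ is homogeneous of degree one, so we may take $a_i=-\sigma_i\ell t_i$.

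An alternating sum over the corners of a box is the integral of the mixed derivative over that box. Hence

$$
\frac{\ell^{k-2}}{2^k\kappa}\sum_\sigma\sigma_1\cdots\sigma_k\,S_\sigma(x)\longrightarrow x_{j_1}\cdots x_{j_k}\qquad(\ell\to\infty),
$$

uniformly on $X$. The closed span contains every monomial, and the Weierstrass theorem applies. ∎

### 3.2 From segments to a model

Resistances in series add with positive coefficients. We obtain subtraction by placing segments on opposite sides of the output.

**Theorem 1 (One letter is universal).** For every continuous $f$ and every $\varepsilon>0$, some tree-structured graph over $\{f_{\mathcal N}\}$ $\varepsilon$-approximates $f$. For each $x\in X$, its density is integrable, its stationary state is unique, and VMP converges to that state from every initialization.

*Proof.* Apply Lemma 3 and round the coefficients to a common denominator. This gives $d\in\mathbb R$, $\lambda>0$ and finite sums $P,Q$ of segment functions with $\|f-d-\lambda(P-Q)\|_\infty<\varepsilon/2$. By continuity, the inequality persists when the segments use a small $\eta>0$. From now on, $P$ and $Q$ refer to this $\eta$.

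*The graph.* Choose a large $R$, put $V=4\lambda R$, and let $n$ be an integer. Form a chain from the following pieces, in order:

1. a clamp at $d-V/2$;
2. $n$ copies of every segment of $P$;
3. a fixed link, the output $y$, and another fixed link;
4. $n$ copies of every segment of $Q$;
5. a clamp at $d+V/2$.

Choose the two central links so that the fixed resistances on each side total $nR$. The factor graph is a path with pendant normal factors, hence a tree. Integrating out an adaptive precision leaves a multiple of $(b+(z_i-z_j)^2)^{-2}$. Every link is then bounded and integrable in its increment, so the density is integrable.

*Uniqueness.* Let $\Sigma$ be the total resistance of the chain. By (1), the difference of means across link $e$ is $Vr_e/\Sigma$. Stationary states therefore correspond bijectively to positive solutions of

$$
r_e=\tfrac14\Big[b_e+r_{e^-}\parallel r_e+r_e\parallel r_{e^+}+(Vr_e/\Sigma)^2\Big]\qquad(e\text{ adaptive}),\tag{6}
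$$

where $e^\pm$ are the neighbors of $e$.

The right side is at most $(b_e+2r_e+V^2)/4$. Put $C=(\max_{e,x}b_e+V^2)/2$, which does not depend on $n$. Every solution lies in the box $0\le r_e\le C$, and the right side maps this box into itself.

We have $\Sigma\ge2nR$, and there are $O(n)$ unknowns. On the box, the last term of (6) is therefore $O(n^{-2})$, and so is its Lipschitz constant in the maximum norm. For large $n$, (6) is a contraction. Its unique solution is within $O(n^{-2})$ of the solution of (3) on every segment, uniformly in $x$. Lemma 1 gives convergence.

*The output.* The adaptive resistances on the two sides total $nP'$ and $nQ'$, where $P'=P+O(n^{-2})$ and $Q'=Q+O(n^{-2})$. Hence

$$
\mathbb E_q[y]=d-\frac V2+V\frac{R+P'}{2R+P'+Q'}=d+\lambda(P'-Q')\,\frac{2R}{2R+P'+Q'} .
$$

Taking first $R$ and then $n$ large brings this within $\varepsilon/2$ of $d+\lambda(P-Q)$ on $X$. ∎

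The argument offered for the conjecture is that linear–Gaussian models stay linear–Gaussian. It is valid for normal factors with constant precisions, whose output is affine in $x$. A latent precision leaves that class while keeping every update conjugate.

## 4 The Classification

A softdot with $\phi$ clamped to 1 is a normal factor. Theorem 1 thus covers every alphabet containing $f_{\mathcal N}$ or $f_*$. It remains to study graphs over $\{f_{\mathcal G},f_{\exp},f_=\}$.

In such a graph, the deterministic nodes group the edges into clusters. Cluster $i$ carries one positive quantity $\gamma_i$, which appears as $\log\gamma_i$ on its Gaussian edges. In a clamped cluster, this quantity is a constant, $x_j$, or $e^{x_j}$.

A gamma factor sends the messages $\gamma^{\alpha-1}e^{-\mathbb E[\beta]\gamma}$ and $\beta^\alpha e^{-\mathbb E[\gamma]\beta}$. Jacobians of exponential links contribute only fixed powers of $\gamma_i$. A latent cluster therefore has a Gamma marginal whose shape $a_i$ does not depend on $x$. Its mean $u_i$ and rate $B_i$ satisfy

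$$
u_iB_i=a_i,\qquad B_i=b_i(x)+\sum_jn_{ij}u_j .\tag{7}
$$

Here $n_{ij}=n_{ji}\ge0$, and $b_i(x)$ is a possibly empty sum of clamped quantities.

On a Gaussian edge of the cluster, the messages multiply to $\exp(a'z-B_ie^z)$ for a constant $a'$. The projection minimizes $-a'm+B_ie^{m+v/2}-\frac12\log v$, which gives $m=\log(a'/B_i)-1/(2a')$. So the output is either some $u_i$, or some $\log u_i$ plus a constant.

**Theorem 2 (Universal alphabets).** A sub-alphabet of the five letters is universal if and only if it contains $f_{\mathcal N}$ or $f_*$. No graph over $\{f_{\mathcal G},f_{\exp},f_=\}$, of any size, 2-approximates $10(x_1-1)$.

*Proof.* Only the last claim remains. Suppose that such a graph exists. Let $K$ be the connected component of the output cluster under the relation $n_{ij}>0$. Take solutions $u,u'$ of (7) at inputs $x,x'$, and put

$$
d=\|x-x'\|_\infty,\qquad D=\max_{i\in K}|\log(u_i'/u_i)| .
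$$

Each nonzero $b_i$ changes by a factor in $[e^{-d},e^d]$. We claim that $D\le d$.

Otherwise, pick $i\in K$ with $u_i'=e^{\pm D}u_i$, so that $B_i'=e^{\mp D}B_i$. Every summand of $B_i$ changes by a factor in $[e^{-D},e^D]$, so each nonzero summand must change by exactly $e^{\mp D}$. Hence $b_i=0$, and $u_j'=e^{\mp D}u_j$ at every neighbor $j$.

By connectivity, $b$ vanishes on $K$, and $K$ carries signs $\sigma_i$ that are opposite at neighbors. Replacing $u_i$ by $u_ie^{t\sigma_i}$ on $K$ then solves (7) for every real $t$. The outputs of these states are unbounded, contrary to Definition 1. This proves the claim.

Now take inputs that differ only in that $x_1=1$ and $x_1'=2$. Their outputs must satisfy $\bar y\le2$ and $\bar y'\ge8$. The claim gives $\bar y'\le e\bar y$ or $\bar y'\le\bar y+1$, a contradiction. ∎

## 5 The Compiler

The chain gains accuracy by repeating segments. With equality nodes, a graph can approximate a given polynomial to any accuracy by changing its constants alone. There are three obstacles: the update (1) only averages, its weights are positive, and it acts in both directions. We treat them in this order.

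### 5.1 A word that amplifies

A *cell* of scale $L$ is a Gaussian variable with fixed links of total precision $L^{-2}$ and one adaptive link, of offset $\beta L^2$, to a constant $c$. Let $\mu$ be the precision-weighted average of the means at the far ends of its fixed links. Put $u=(\mu-c)/L$ and $w=L^2/r$, where $r$ is the adaptive resistance.

Equations (1) and (2) become $v=L^2/(1+w)$ and

$$
m=c+\frac{Lu}{1+w},\qquad u^2=\Psi(w):=(1+w)^2\Big(\frac4w-\beta\Big)-\theta(1+w),\tag{8}
$$

with $\theta=1$. The value $\theta=0$ corresponds to deleting the variances from (2). We treat both values, because Section 5.4 needs the second.

**Lemma 4 (Cell response).** There is $\beta_*>0$ such that, for $\beta>\beta_*$, equation (8) has a unique solution $w>0$. The response $\sigma_\beta(u)=u/(1+w)$ is odd in $u$ and smooth in $(u,\beta)$. Moreover:

1. $\sigma_\beta'$ is positive and bounded, uniformly for $\beta$ in compact subsets of $(\beta_*,\infty)$;
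2. $\sup_u\sigma_\beta'(u)\to\infty$ as $\beta\downarrow\beta_*$;
3. $\sigma_\beta''$ is not identically zero;
4. $\partial_\beta\sigma_\beta(u)\ne0$ for $u\ne0$.

*Proof.* We have

$$
\Psi'(w)=2(1+w)\big(h(w)-\beta\big),\qquad h(w)=\frac{4-\theta-4/w^2}{2(1+w)} .
$$

The function $h$ tends to $-\infty$ at zero and to $0$ from above at infinity. It thus has a positive maximum $\beta_*=h(w_*)$. For $\beta>\beta_*$, we have $\Psi'<0$, and $\Psi$ decreases from $+\infty$ to $-\infty$. This gives uniqueness, oddness and smoothness. Implicit differentiation yields

$$
\sigma_\beta'(u)=\frac1{1+w}+\frac{2\Psi(w)}{(1+w)^2|\Psi'(w)|},\qquad\partial_\beta\sigma_\beta(u)=\frac u{|\Psi'(w)|}.
$$

The second formula is item 4. In the first, $\Psi(w)\ge0$ and $w\le4/\beta$, and the expression extends continuously to $w=0$ with value 1. This proves item 1. It also gives $\sigma_\beta'(0)<1=\lim_{u\to\infty}\sigma_\beta'(u)$, which proves item 3.

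Finally, $\beta_*(1+w_*)<2$, so at $\beta=\beta_*$ we have $\Psi(w_*)>(1+w_*)(4-2-1)>0$. As $\beta\downarrow\beta_*$, the derivative $\Psi'(w_*)$ tends to zero. Hence $\sigma_\beta'$ diverges at $u=\sqrt{\Psi(w_*)}$, which is item 2. ∎

### 5.2 Signed networks

A *signed network* is a system

$$
m_i=c_i+L_i\,\sigma_{\beta_i(x)}\Big(t_i+L_i\sum_jJ_{ij}m_j\Big),\tag{9}
$$

where $J$ is symmetric with zero diagonal and $L_i^2\sum_j|J_{ij}|<1$. Each $\beta_i(x)$ exceeds $\beta_*$ on $X$, and is either constant or of the form $(a+x_j/L_i)^2$.

Let $M_{ij}=L_i^2|J_{ij}|\sup_{x,u}\sigma'_{\beta_i(x)}(u)$. The network is *stable* if $M$ has spectral radius below one. In that case the vector $\nu=(I-M)^{-1}\mathbf 1$ is positive and $M\nu<\nu$. So (9) is a contraction in the norm $\max_i|m_i|/\nu_i$, and it has a unique solution $m(x)$, continuous in $x$.

To realize (9) with positive precisions, replace each index $i$ by two cells $i^\pm$ with constants $\pm c_i$ and common offset $\beta_i(x)L_i^2$. Connect them as follows.

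- If $J_{ij}>0$, link $i^+$ to $j^+$ and $i^-$ to $j^-$, with precision $J_{ij}$.
- If $J_{ij}<0$, link $i^+$ to $j^-$ and $i^-$ to $j^+$, with precision $|J_{ij}|$.
- Link $i^\pm$ to the constant $\pm(c_i+L_it_i)/(g_iL_i^2)$, with precision $g_i=L_i^{-2}-\sum_j|J_{ij}|$.

By (8) and oddness, the means $m_{i^\pm}=\pm m_i(x)$ give a stationary state. The doubled system is a contraction with the same weights $\nu$. The means determine the remaining parameters through (8), so this state is the only one.

### 5.3 Adding gates

Take a stable network with solution $m(x)$. Choose $\beta>\beta_*$, reals $t,d$, and weights with $\sum_j|\omega_j|<1$. Append a cell of scale $L$, with couplings $\omega_j/L^2$ and constant $d-L\sigma_\beta(t)$. Its equation is

$$
m_{\rm new}=d+L\Big[\sigma_\beta\Big(t+\frac1L\sum_j\omega_jm_j\Big)-\sigma_\beta(t)\Big].\tag{10}
$$

**Lemma 5 (Extension).** Append finitely many cells (10) of a common scale $L$, each coupled only to old cells. For large $L$, the network is stable. Uniformly on $X$, the old means change by $O(1/L)$, and each new mean equals $d+\sigma_\beta'(t)\sum_j\omega_jm_j(x)+O(1/L)$.

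*Proof.* The strict constraints on $J$ hold for large $L$. The new rows of $M$ do not depend on $L$, and the new columns are $O(L^{-2})$. So $M$ converges to a block-triangular matrix with the old spectral radius. The weight vector of this limit gives one contraction constant below 1 for all large $L$. By Taylor's theorem, the asserted values satisfy the enlarged system up to $O(1/L)$. They are therefore within $O(1/L)$ of its solution. ∎

An *arithmetic circuit* starts from $x_1,\dots,x_p$. Each gate computes a product $gg'$ or an affine combination $ag+a'g'+d$ of earlier values, with arbitrary real coefficients.

**Theorem 3 (Constant cost per gate).** Let a circuit with $S$ gates compute the polynomial $P$. For every $\varepsilon>0$, a graph over $\{f_{\mathcal N},f_=\}$ of size at most $C(S+p)$ $\varepsilon$-approximates $P$, where $C$ is absolute. Its stationary state is unique, and VMP converges to it from every initialization.

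*Proof.* Call a list of functions *attainable with $n$ cells* if, for every $\delta>0$, there is a stable network with at most $n$ cells and $2n$ coupled pairs in which each function is uniformly within $\delta$ of some mean. We extend an attainable list in three ways. Each time, we first approximate the old list closely enough and then apply Lemma 5.

*Affine gates cost one cell.* By item 2 of Lemma 4, choose $\beta,t$ with $A=\sigma_\beta'(t)>|a|+|a'|$. Use the weights $a/A$ and $a'/A$ in (10).

*Inputs cost two cells.* Fix $a^2>\beta_*$. An uncoupled cell can have mean

$$
L\big[\sigma_{(a+x_j/L)^2}(1)-\sigma_{a^2}(1)\big].
$$

By item 4, this tends uniformly to a nonzero multiple of $x_j$ as $L\to\infty$. An affine gate removes the multiple.

*Squares cost three cells.* By item 3, choose $\beta,t$ with $\sigma_\beta''(t)\ne0$. Append two cells of scale $L$, with $d=0$ and weights $\pm\frac12$ on cell $i$. Let $\tilde m_i$ be the mean of cell $i$ in the enlarged network. The two new means sum to

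$$
L\Big[\sigma_\beta\Big(t+\frac{\tilde m_i}{2L}\Big)+\sigma_\beta\Big(t-\frac{\tilde m_i}{2L}\Big)-2\sigma_\beta(t)\Big]=\frac{\sigma_\beta''(t)}{4L}\,\tilde m_i^2+O(L^{-3}).
$$

The linear terms cancel exactly, and $\tilde m_i=m_i+O(1/L)$. Thus $4L/\sigma_\beta''(t)$ times the sum tends uniformly to $m_i^2$. Fix a large $L$, and only then append an affine gate with this coefficient.

Products follow from $4gg'=(g+g')^2-(g-g')^2$. Hence $P$ is attainable with $O(S+p)$ cells. The realization in Section 5.2 uses $O(S+p)$ links and equality nodes, and Lemma 1 gives convergence. ∎

### 5.4 Exact inference

The interaction in Lemma 2 comes from mean-field variances, so Theorem 1 makes no claim about the exact posterior. The compiler also works without those variances.

**Corollary 1 (Exact universality).** For every continuous $f$ and every $\varepsilon>0$, some graph over $\{f_{\mathcal N},f_=\}$ $\varepsilon$-approximates $f$ and has an exact posterior satisfying $\mathbb E|y-f(x)|\le\varepsilon$ for all $x\in X$.

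*Proof.* Approximate $f$ by a polynomial and run the construction with $\theta=0$, to total accuracy $\varepsilon/2$. The equations for the means now say exactly that $m$ is a critical point of

$$
E(m;x)=\sum_{e\text{ fixed}}\frac{(m_i-m_j)^2}{2r_e}+\sum_{e\text{ adaptive}}2\log\big(b_e+(m_i-m_j)^2\big).
$$

Every cell has a fixed link to a constant, so $E$ grows quadratically in $m$, uniformly in $x$. Its unique critical point $m^*(x)$ is therefore its unique minimizer.

Replace each link by $k$ parallel copies, giving each adaptive copy its own precision. After integrating out the precisions, the exact posterior is proportional to $e^{-kE}$.

Fix $\delta>0$. By compactness, there is $\kappa>0$ such that, for all $x$, the excess $E-\min E$ is at least $\kappa$ outside the $\delta$-ball around $m^*(x)$. It is at most $\kappa/2$ on a concentric ball of fixed radius. Hence $\mathbb E|y-m_y^*(x)|\le\delta+O(e^{-k\kappa/2})$, uniformly in $x$.

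The replicated graph has stationary states by Lemma 1. Their means lie between the extreme clamped values, and their variances are $O(1/k)$. By (1) and (2), every limit point of these means, as $k\to\infty$ and $x_k\to x$, is a critical point of $E(\cdot;x)$. So they too converge uniformly to $m^*(x)$. A small $\delta$ and a large $k$ give both claims. ∎

## 6 The Size

Write $s=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$. Let $\mathcal H^s$ consist of the functions on $X$ whose derivatives of order at most $k$ are bounded by 1, and whose derivatives of order $k$ are $\alpha$-Hölder with constant 1.

The original universality proof uses axis-aligned trees with constant leaves. Such a tree needs at least $(4\varepsilon)^{-p}$ leaves even for $\sum_jx_j/(2p)$, because each leaf has volume at most $(4\varepsilon)^p$. Conjugate graphs can be much smaller.

**Theorem 4 (Optimal size).** Let $\mathcal A$ be a sub-alphabet that omits $f_{\exp}$, contains $f_=$, and contains $f_{\mathcal N}$ or $f_*$. Let $N(\varepsilon)$ be the least $N$ such that every $f\in\mathcal H^s$ is $\varepsilon$-approximated by a graph over $\mathcal A$ of size at most $N$. Then

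$$
N(\varepsilon)=\Theta\big(\varepsilon^{-p/(2s)}\big)\qquad(\varepsilon\to0),
$$

with constants depending only on $p$ and $s$. Both the wiring and the real constants may depend arbitrarily on $f$.

*Proof.* By Lemma 6 in Appendix A, $f$ is within $\varepsilon/2$ of a polynomial with a circuit of $O(\varepsilon^{-p/(2s)})$ gates. Theorem 3 gives the upper bound.

For the lower bound, allow all four conjugate letters. A graph of size at most $N$ has at most $4N$ ports. There are thus at most $(CN)^{CN}$ wirings, counting the placement of inputs and output. Fix one, and collect its constants in $\xi\in\mathbb R^{4N}$.

Describe a state by the means, variances and precisions of its Gaussian marginals, and the shapes, rates and means of its Gamma marginals. The natural parameters of every mean-field message are polynomials of bounded degree in these quantities and $\xi$. Stationarity says that the natural parameters of each variable are the sum of those it receives.

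Encode each strict inequality $g>0$ as $gw^2=1$ with a new unknown $w$, and add the squares of all equations. For fixed $x$, the statement "some stationary state has positive output" then takes the form

$$
\exists\,w\in\mathbb R^{O(N)}:\quad P_x(\xi,w)=0,\tag{11}
$$

where $P_x\ge0$ has bounded degree. By Lemma 7 in Appendix B, the truth values of (11) at $M$ given inputs form at most $(MC^N)^{4N+1}$ patterns as $\xi$ varies.

Place $M\asymp\varepsilon^{-p/s}$ disjoint smooth bumps in $X$, each of height $2\varepsilon$ and of width a large constant times $\varepsilon^{1/s}$. All $2^M$ signed sums belong to $\mathcal H^s$. In a graph that $\varepsilon$-approximates one of them, (11) holds exactly at those bump centers whose sign is positive. Therefore

$$
2^M\le(CN)^{CN}(MC^N)^{4N+1}.
$$

So $M\le C'(N^2+N\log M)\le C'(N^2+2N\sqrt M)$, which forces $N=\Omega(\sqrt M)$. ∎

## 7 Related Work

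The closest work is Lukashchuk et al. (2026), from which we take the alphabet, the runtime and the question. Their universality result uses the exponential link and a sharp-routing limit, and states no bound on size. Theorem 1 removes the link and the limit, Theorem 2 settles which letters matter, and Theorem 4 gives the size.

Equation (1) is Kirchhoff's current law, which connects our graphs to resistor networks. Scellier and Mishra (2023) prove universality for networks of resistors, diodes, sources and ideal amplifiers, building on Kendall et al. (2020). We borrow two of their devices in Section 5: duplicating units to represent signs, and separating scales to suppress feedback. Van Waarde, Scellier and Nguyen (2026) show that resistive networks of monotone elements alone are not universal. Lipka-Bartosik et al. (2026) identify negative differential conductance as a source of universality in thermodynamic networks. Lemma 4 uses the same effect, produced here by the precision update, to obtain gain without an amplifier. Theorem 1 has a different source, the variance terms in (2), which those circuit models do not contain.

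Extracting monomials from finite differences, as in Lemma 3, follows Leshno et al. (1993). The new step is Lemma 2. The descent argument in Lemma 1 is standard (Zangwill, 1969). System (7) is a form of matrix scaling, whose analysis in logarithmic metrics is classical (Franklin and Lorenz, 1989).

The exponent in Theorem 4 is known for feedforward models. Vegner and Gashkov (2012) obtain it for univariate Lipschitz functions. Yarotsky and Zhevnerchuk (2020) attain the rate $2s/p$ for ReLU networks, and every smaller rate for polynomial activations. Appendix A adapts their use of bit extraction (Bartlett et al., 1998) and of polynomial iterations to the form we need. Deriving size bounds from sign patterns follows Goldberg and Jerrum (1995) and Yarotsky (2017). Their bounds concern computations of bounded length, whereas a stationary state is defined implicitly. Appendix B bridges this difference with the critical-point method of real algebraic geometry (Renegar, 1992; Basu et al., 2006).

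## 8 Conclusion

Universal approximation by closed-form inference needs only the normal factor. With equality nodes, that factor is as economical on Hölder balls as all four conjugate letters together, and it remains universal under exact inference.

These results concern representation. The size-optimal graphs use widely separated scales and constants of high precision, and we make no claim that they can be learned from data. Two questions remain open: the optimal size without equality nodes, and whether the exponential link can beat the rate of Theorem 4.

## A Circuits for Smooth Functions

**Lemma 6.** Every $f\in\mathcal H^s$ is uniformly within $\varepsilon$ of a polynomial computed by an arithmetic circuit with $O(\varepsilon^{-p/(2s)})$ gates.

*Proof.* Translate $X$ to $[0,1]^p$ and fix an integer $r>\max(s,1)$. Let $B$ be the cardinal B-spline of order $r$. It is supported on $[0,r]$, symmetric about $r/2$, and a linear combination of the truncated powers $(u-j)_+^{r-1}$. Let $V_l$ be the span on $X$ of

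$$
B_{l,k}(x)=\prod_iB(2^lx_i-k_i),\qquad k\in\{1-r,\dots,2^l-1\}^p .
$$

We use the following standard facts, with $D$ depending only on $p,r,s$ (Schumaker, 2007, Chapter 12; DeVore and Popov, 1988).

- The spaces $V_l$ are nested, and the $B_{l,k}$ form a nonnegative partition of unity on $X$.
- The coefficients of $S\in V_l$ are bounded by $D\|S\|_\infty$.
- There is $S_l\in V_l$ with $\|f-S_l\|_\infty\le D2^{-ls}$.

Fix an integer $K\ge2$ with $K\ge2^{s+1}\pi D$.

**Claim.** Let $S\in V_l$ have coefficients in $[-1,1]$, and let $0<\delta<\frac12$. There are $S'\in V_l$ with $\|S-S'\|_\infty\le\pi/K$, and a circuit with $O(2^{lp/2}+(l+\log(1/\delta))^3)$ gates whose output is within $\delta$ of $S'$.

*The claim implies the lemma.* Set $S_{-1}=Q_{-1}=0$, and choose $A$ with $\|S_l-S_{l-1}\|_\infty\le A2^{-ls}$ for all $l\ge0$. We construct $Q_l\in V_l$ with $\|S_l-Q_l\|_\infty\le A2^{-ls}$.

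Given $Q_{l-1}$, the coefficients of $S_l-Q_{l-1}$ are bounded by $\lambda_l=2^{s+1}AD2^{-ls}$. Apply the claim to $(S_l-Q_{l-1})/\lambda_l$ and put $Q_l=Q_{l-1}+\lambda_lS'$. The new error is at most $\lambda_l\pi/K\le A2^{-ls}$.

Stop at the first $J$ with $(A+D)2^{-Js}\le\varepsilon/2$. Since $\sum_l\lambda_l<\infty$, we may take $\delta$ to be a small constant times $\varepsilon$. The total number of gates is $O(2^{Jp/2}+J^4)=O(\varepsilon^{-p/(2s)})$.

It remains to prove the claim.

*Signs and distances.* Let $H(z)=(3z-z^3)/2$, and let $H_n$ be its $n$-th iterate. The map $H$ is odd and preserves $[0,1]$. On that interval, $1-H(z)=(1-z)^2(1+z/2)\le(1-z)^{3/2}$. Hence, on $[-1,1]$,

$$
|H_n(z)-\operatorname{sign}z|\le e^{-(3/2)^n|z|},\qquad 0\le|z|-zH_n(z)\le(2/3)^n .\tag{12}
$$

Let $\Lambda(t)=\operatorname{dist}(t,\mathbb Z)$. For $|t|\le2^b$, compute it by first taking $|t|$, then applying $u\mapsto|u-2^j|$ for $j=b-1,\dots,0$, and finally applying $u\mapsto\frac12-|u-\frac12|$. Replace each absolute value by a rescaled copy of $zH_n(z)$. This preserves the ranges, and the errors add because the exact maps are 1-Lipschitz. So $O((b+\log(1/\delta))^2)$ gates compute $\Lambda$ within $\delta$, with values in $[0,\frac12]$.

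*Separating supports.* Split the indices $k$ into their $O(1)$ residue classes modulo $2r$, and treat each class separately. Within a class, write $k_i=k_i^0+2rn_i$ with $k_i^0$ minimal, so that $0\le n_i<2^l$. Put

$$
t_i=\frac{2^lx_i-k_i^0}{2r}+\frac14 .
$$

The spline indexed by $n$ is supported where $t\in n+[\frac14,\frac34]^p$. These supports are disjoint. By the symmetry of $B$, the splines of the class sum on $X$ to

$$
W(x)=\prod_iB\big(2r(\Lambda(t_i)-\tfrac14)\big)\in[0,1].
$$

By the preceding paragraph, $W$ can be computed within $\delta$ at the allowed cost. It now suffices to compute a function with values in $[-1,1]$ that, on each support, is within $\delta$ of the corresponding coefficient of $S'$. Its product with the approximation of $W$ has error $O(\delta)$ on all of $X$, and we rescale $\delta$.

*Reading the index.* For $0\le j<l$, put $z_{ij}=4\Lambda(2^{-j-1}t_i-\frac14)-1$. On the support indexed by $n$, we have $|z_{ij}|\ge2^{-l}$, and $z_{ij}>0$ exactly when the $j$-th binary digit of $n_i$ is 1.

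Compute $z_{ij}$ within $2^{-l-1}$ and apply $(1+H_h)/2$. The result always lies in $[0,1]$. By (12), on the support it is within $\zeta=\exp(-(3/2)^h2^{-l-1})$ of the digit. All $lp$ digits together cost $O(l^3+lh)$ gates.

*Storing the coefficients.* Put $a=\lceil lp/2\rceil$ and $m=2^a$. Split the digits into two halves, and use them to arrange the coefficients in an $m\times m$ table padded with zeros.

Let $T$ be the Chebyshev polynomial with $T(\cos\varphi)=\cos K\varphi$. Every point of $[-1,1]$ has a preimage under $T$ within $\pi/K$ of any prescribed point of $[-1,1]$. Working backwards along a row, we find one number $\xi\in[-1,1]$ whose iterates $\xi,T(\xi),\dots,T^{\circ(m-1)}(\xi)$ are within $\pi/K$ of the entries of that row. Take these iterates as the coefficients of $S'$. The partition of unity gives $\|S-S'\|_\infty\le\pi/K$.

*Looking them up.* Select the number $\xi$ of the correct row by a binary tree of operations $(1-d)w_0+dw_1$, where $d$ is an approximate digit. Compute its $m$ iterates, and select one with a second tree. This takes $O(m)$ gates, and the values stay in $[-1,1]$ for every $x\in X$.

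On a support, each tree adds an error of at most $2a\zeta$. Since $T$ is $K^2$-Lipschitz on $[-1,1]$, the total error is at most $4a\zeta K^{2m}$. This is below $\delta$ for some $h=O(l+\log(1/\delta))$, which proves the claim. ∎

## B Counting Solvability Patterns

We use Milnor's (1964) theorem: a real algebraic set in $\mathbb R^n$ defined by polynomials of degree at most $\Delta$ has at most $\Delta(2\Delta-1)^{n-1}$ connected components.

**Lemma 7.** Let $P_1,\dots,P_M\ge0$ be polynomials of degree at most $d$ in $(\xi,w)\in\mathbb R^\ell\times\mathbb R^k$, with $k\ge1$. As $\xi$ varies, the set $\{i:\exists w\ P_i(\xi,w)=0\}$ takes at most $(MC^k)^{\ell+1}$ values, where $C$ depends only on $d$.

*Proof.* Assume $d\ge4$. Let $\Xi$ contain one parameter vector for each pattern.

*From zeros to minima.* Choose a radius $R$ such that, for $\xi\in\Xi$, every solvable equation has a solution of norm at most $R$. Introduce a variable $w_0$ and add $(\sum_{j=0}^kw_j^2-R^2)^2$ to each $P_i$. The patterns on $\Xi$ are unchanged, and each $P_i(\xi,\cdot)$ now attains its minimum. Since $\Xi$ is finite, there is $\eta_0>0$ such that each of these minima is zero or at least $\eta_0$.

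Let $e$ be the least even integer above $d$, and put

$$
Q_i=P_i+\lambda\sum_{j=0}^kw_j^e,\qquad\mu_i(\xi)=\min_wQ_i(\xi,w).
$$

Each $\mu_i$ is continuous, because $Q_i\ge\lambda\sum_jw_j^e$. For small $\lambda>0$ and $\xi\in\Xi$, we have $\mu_i(\xi)<\eta_0/2$ if equation $i$ is solvable, and $\mu_i(\xi)\ge\eta_0$ otherwise.

*The minima are algebraic.* At a minimizer,

$$
w_j^{e-1}=-(\lambda e)^{-1}\,\partial_{w_j}P_i(\xi,w)\qquad(0\le j\le k).\tag{13}
$$

Let $\mathbf v(w)$ list the $(e-1)^{k+1}$ monomials in which every exponent is at most $e-2$. Multiply each entry by $Q_i$, which gives a polynomial of degree $O(k)$ in $w$, and reduce it with (13). Each substitution lowers the degree of a term in $w$, and raises its degree in $\xi$ by at most $d$.

We obtain a matrix $A_i(\xi)$, with polynomial entries of degree $O(k)$, such that $A_i(\xi)\mathbf v(w)=\mu_i(\xi)\mathbf v(w)$ at every minimizer. The vector $\mathbf v(w)$ is nonzero because it contains the monomial 1. So $\mu_i(\xi)$ is a root of

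$$
\chi_i(\xi,t)=\det\big(tI-A_i(\xi)\big).
$$

This polynomial is monic in $t$ and has degree at most $C_1^k$ in $\xi$, where $C_1$ depends only on $d$.

*Counting.* Choose $\eta\in(\eta_0/2,\eta_0)$ such that $\chi(\xi)=\prod_i\chi_i(\xi,\eta)$ is nonzero on $\Xi$. On each connected component of $\{\chi\ne0\}$, every $\mu_i-\eta$ has constant sign. Distinct members of $\Xi$ therefore lie in distinct components.

The set $\{\chi\ne0\}$ is homeomorphic to the hypersurface $\{z\chi(\xi)=1\}\subset\mathbb R^{\ell+1}$, whose degree is at most $MC_1^k+1$. Milnor's theorem gives $|\Xi|\le(MC^k)^{\ell+1}$. ∎
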